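# On resolving sets that reach every basin of a quadratic reverse convex problem

Claude

*Autonomous unpublished manuscript*

*For a reverse convex problem given by $k$ normalized convex quadratic functions on the unit ball, with a fixed regularity constant, we construct a resolving set of $k^{O(1/\varepsilon^2)}$ points that reaches every basin of depth $\varepsilon$. The size does not depend on the dimension, and the order of the exponent is optimal for small $\varepsilon$ and $k\ge\varepsilon^{-3}$. For fixed $\varepsilon$ the construction takes randomized polynomial time. It also approximates the heights of the passes between basins and, for any normalized quadratic system, the persistent Betti numbers of each fixed degree.*

## 1. Introduction

Consider the reverse convex problem ($x\in\mathbb R^n$)
$$f(x)\downarrow\min,\qquad x\in S,\quad g(x)\ge0, \tag{P}$$
where $f$, $g$ and $S$ are convex. Its difficulty is that the feasible points below a given level of $f$ may form many separate basins.

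The global search strategy of Strekalovsky [16] moves between basins by solving convex problems linearized at finitely many points of the surface $g=0$. Its convergence is proved under the assumption that one can construct a *resolving set* of such points, that is, a set which detects nonoptimality. Constructions are reported in [16] for some simple problems. This leaves open how many basins there can be, whether a small set of linearizations can reach them all, and how they are joined to one another.

We answer these questions for quadratic data. Suppose that $k$ quadratic functions, normalized on the unit ball, define (P), and that the regularity condition of [16] holds in a quantitative form with a fixed constant. We construct one set of $k^{O(1/\varepsilon^2)}$ points whose linearized problems reach every basin of depth $\varepsilon$, at all levels at once. We also compute, within $\varepsilon$, the lowest level at which two given feasible points can be joined (Theorem 5.1). The running time is $k^{O(1/\varepsilon^2)}n^{O(1)}$. For small $\varepsilon$ and $k\ge\varepsilon^{-3}$ there are problems with $k^{\Omega(1/\varepsilon^2)}$ such basins (Theorem 5.2).

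The upper bounds follow from a theorem on arbitrary normalized systems of quadratic inequalities, which needs neither convexity nor regularity. If the inequalities may be violated by $\varepsilon$, then every family of solutions of a fixed dimension $d$ can be deformed into a union of $k^{O_d(1/\varepsilon^2)}$ subspaces of dimension at most $2^{d+2}$ (Theorem 4.1). For fixed $d$ and $\varepsilon$, the homology of degree $d$ that survives the relaxation therefore has rank polynomial in $k$ and independent of $n$. It can be approximated in randomized polynomial time (Theorem 4.3).

For a set given by $k$ quadratic inequalities the Betti numbers are at most $n^{O(k)}$ [2]. Sampling from the connected components [12] and optimization [8] take polynomial time when $k$ is fixed. When $k$ grows, the Betti numbers of the top few degrees can still be computed in polynomial time [5]. The low degrees, which describe the basins, behave differently. They can be exponentially large, and the algorithms of [4, 6] for them and for their persistence are exponential in $n$. Counting only persistent features is the viewpoint of [9], where the dimension is fixed.

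Several ingredients of the proofs are borrowed. We use the classical perceptron argument and Gaussian rounding of a semidefinite relaxation (compare [14]). The principle that a well spread solution of the relaxation yields a true solution appears in [3]. The alternative between a small covariance and an informative direction is related to [1, 10]. Iterated covers by contractible sets were used in [4].

Section 2 gives the assumptions and definitions. Section 3 describes a sampling strategy that covers a level set by few pieces, each contractible in a slightly larger level set. Section 4 derives the topological results, and Section 5 applies them to (P).

## 2. Level sets and resolving sets

We call $q(x)=\langle Ax,x\rangle+2\langle b,x\rangle+c$, with $A$ symmetric, *normalized* if
$$\|A\|\le1,\qquad \|b\|\le1,\qquad |c|\le4. \tag{2.1}$$
The norms are the operator norm and the Euclidean norm. A *normalized system* $\mathcal S$ is a list of $k\ge2$ normalized functions $q_1,\dots,q_k$ with $q_1(x)=\|x\|^2-1$. Its level sets are
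$$X_t=X_t(\mathcal S)=\{x\in\mathbb R^n\mid q_i(x)\le t,\ i=1,\dots,k\},\qquad t\ge0. \tag{2.2}$$
Any quadratic system containing a ball constraint can be brought to this form by translation and scaling. All accuracies refer to the scaled data.

Running times count real arithmetic operations. Sampling a Gaussian vector and diagonalizing a symmetric matrix are counted at polynomial cost. The letter $C$ denotes absolute constants, and $C_d$ denotes constants depending only on $d$.

For problem (P), put
$$D=\{x\in S\mid g(x)\ge0\},\qquad D_\zeta=\{x\in D\mid f(x)\le\zeta\},$$
and let $\ell_y(x)=g(y)+\langle\nabla g(y),x-y\rangle$. We make two assumptions.

**(Q)** $S=\{x\mid h_i(x)\le0,\ i=1,\dots,k-2\}$, where $h_1(x)=\|x\|^2-1$. The functions $f,g,h_i$ are convex normalized quadratics, $f(0)=0$, $D\ne\emptyset$, and $\inf g<0$.

**(H$_\kappa$)** Here $0<\kappa\le1$. For every $y$ with $g(y)\ge-\kappa$ and all $h_i(y)\le\kappa$, there is a point $\hat y$ with $\ell_y(\hat y)\ge\kappa$ and all $h_i(\hat y)\le-\kappa$.

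Condition (H) of [16] asks that for each $y\in S$ with $g(y)=0$ the function $\ell_y$ be positive somewhere on $S$. Together with Slater's condition for $S$, it gives for each $y\in D$ a point $\hat y$ with $\ell_y(\hat y)>0$ and all $h_i(\hat y)<0$. By compactness, (H$_\kappa$) then holds for some $\kappa>0$.

The linearized problem at a point $v$ with $g(v)=0$ and at a level $\zeta$ is
$$\langle\nabla g(v),x\rangle\uparrow\max,\qquad x\in S,\quad f(x)\le\zeta. \tag{2.3}$$

*Definition 2.1.* (i) The *pass height* $\rho(x,x')$ of $x,x'\in D$ is the infimum of the levels $\zeta$ at which a path in $D_\zeta$ joins them. It is $+\infty$ if there is no such level.

(ii) A subset of $D$ is *$\varepsilon$-separated* if no two of its points $x\ne x'$ are joined by a path in $D_\zeta$ with $\zeta=\max\{f(x),f(x')\}+\varepsilon$.

(iii) A finite set $\mathfrak R\subset\{g=0\}$ is *completely $\varepsilon$-resolving* if, for every $\zeta$ and every $x\in D_{\zeta-\varepsilon}$, there is $v\in\mathfrak R$ with the following property. Every solution $u$ of (2.3) satisfies $\langle\nabla g(v),u-v\rangle>0$ and lies in the component of $D_\zeta$ containing $x$.

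Taking for $x$ a global solution shows that such a set is weakly resolving in the sense of [16], with the subproblems solved exactly, at every feasible point that is not $\varepsilon$-optimal. Definition 2.1(iii) asks for more, since every basin must be reached.

Let $\mathcal S^\zeta$ be the system $h_1,\dots,h_{k-2},-g,f-\zeta$. It is normalized for $|\zeta|\le4$, and $X_0(\mathcal S^\zeta)=D_\zeta$. Regularity allows us to repair small violations of the constraints.

**Lemma 2.2.** *Let (Q) and (H$_\kappa$) hold, and let $0\le t\le\kappa$. There is a continuous map $\pi:X_t(\mathcal S^\zeta)\to D_{\zeta+16t/\kappa}$ that fixes the points of $D$. Each value of $\pi$ is found by solving one convex problem.*

*Proof.* Let $\pi(y)$ be the point nearest to $y$ in the convex set $D(y)=\{x\in S\mid\ell_y(x)\ge0\}$. Convexity of $g$ gives $D(y)\subset D$, and $\pi(y)=y$ for $y\in D$.

The point $y+(t/\kappa)(\hat y-y)$ belongs to $D(y)$, so $\|\pi(y)-y\|\le3t/\kappa$. Since $f$ is $5$-Lipschitz on the ball of radius $\sqrt2$, we get $f(\pi(y))\le\zeta+t+15t/\kappa$.

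The map $y\mapsto D(y)$ has a closed graph and values in the compact set $S$. It is lower semicontinuous, because moving a point of $D(y)$ slightly towards $\hat y$ makes $\ell_y$ strictly positive. The nearest point is unique, so $\pi$ is continuous. ∎

*Remark 2.3.* Exact connectivity of $X_0$ is PSPACE-hard. For a graph and an integer $m$, consider the system
$$0\le y_a\le1,\qquad \sum_a y_a\ge m,\qquad y_ay_b\le0\ \text{ for every edge } ab.$$
Its solution set is a union of convex pieces indexed by the independent sets of size at least $m$. Two pieces meet exactly when the two sets share at least $m$ vertices. Connectivity is thus independent set reconfiguration, which is PSPACE-complete [13].

## 3. Sampling strategy

Fix a normalized system $\mathcal S$ and $0<\delta\le1/4$. For $\|u\|\le1$ put $a_i=a_i(u)=A_iu+b_i$. Then $\|a_i\|\le2$ and
$$q_i(u+y)=q_i(u)+2\langle a_i,y\rangle+\langle A_iy,y\rangle. \tag{3.1}$$
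A pair $(u,\xi)$ with $\|u\|\le1$ is *admissible* if
$$q_i(u)+\langle A_i\xi,\xi\rangle\le5\delta,\qquad|\langle a_i,\xi\rangle|\le\delta,\qquad i=1,\dots,k. \tag{3.2}$$
In that case $u+\xi\in X_{7\delta}$, and the inequality for $i=1$ gives $\|\xi\|\le2$. Hence the function
$$e_{u,\xi}(x)=\max_i\max\bigl\{|\langle a_i,x-u\rangle|,\ |\langle A_i\xi,x-u\rangle|\bigr\} \tag{3.3}$$
is $2$-Lipschitz.

Let $\mathcal S[u,\xi]$ be $\mathcal S$ together with the $4k$ affine functions $\pm\langle a_i,x-u\rangle-3\delta$ and $\pm\langle A_i\xi,x-u\rangle-3\delta$. This is again a normalized system. Its level sets can be contracted to $u+\xi$ along the elliptic arcs
$$\gamma_{u,\xi}(x,s)=u+\cos\frac{\pi s}{2}\,(x-u)+\sin\frac{\pi s}{2}\,\xi,\qquad0\le s\le1. \tag{3.4}$$

**Lemma 3.1.** *If $(u,\xi)$ is admissible, $t\ge0$ and $x\in X_t(\mathcal S[u,\xi])$, then the arc (3.4) lies in $X_{3t+12\delta}(\mathcal S)$.*

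*Proof.* Write $y=x-u$, and let $\alpha$ and $\beta$ be the cosine and the sine in (3.4). By (3.1), the value of $q_i$ on the arc is
$$\alpha^2q_i(x)+\beta^2\bigl(q_i(u)+\langle A_i\xi,\xi\rangle\bigr)+2\beta\langle a_i,\xi\rangle+2(\alpha-\alpha^2)\langle a_i,y\rangle+2\alpha\beta\langle A_i\xi,y\rangle.$$
This is at most $t+5\delta+2\delta+\frac32(3\delta+t)\le3t+12\delta$. ∎

We now generate admissible pairs. Put
$$\tau=\frac{\delta^2}{16\ln(10k)},\qquad T=\lfloor20/\tau\rfloor+1. \tag{3.5}$$
For $\omega$ in the standard simplex write $q_\omega=\sum\omega_iq_i$ and $A_\omega=\sum\omega_iA_i$, and let $A_\omega^-\succeq0$ be the negative part of $A_\omega$.

For a given $u$, consider the game with payoff $q_\omega(u)+\operatorname{tr}(A_\omega W)$, maximized over $\omega$ and minimized over the matrices $0\preceq W\preceq\tau I$. A best response to $\omega$ is $\tau$ times the projector onto the negative eigenspace of $A_\omega$. The payoffs are $O(n)$. Thus multiplicative weights [11] finds, in time polynomial in $n$, $k$ and $1/\delta$, a pair $(\omega,W)$ with
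$$\max_i\{q_i(u)+\operatorname{tr}(A_iW)\}\le q_\omega(u)-\tau\operatorname{tr}A_\omega^-+\delta. \tag{3.6}$$

**Sampling strategy.** Let $\operatorname{Pr}$ denote projection onto the unit ball.

*Step 0.* Set $u:=0$.

*Step 1.* If $T$ iterations have been made, stop without output. Otherwise begin a new iteration by going to Step 2 or Step 3, each with probability $1/2$.

*Step 2.* Choose $i$ and a sign uniformly, set $u:=\operatorname{Pr}(u\pm\delta a_i/4)$, and go to Step 1.

*Step 3.* Find $(\omega,W)$ satisfying (3.6). If the left side of (3.6) is at most $4\delta$, go to Step 5.

*Step 4.* If $A_\omega^-\ne0$, draw $\xi\sim N(0,A_\omega^-/\operatorname{tr}A_\omega^-)$ and set $u:=\operatorname{Pr}(u+\sqrt\tau\,\xi/20)$. Go to Step 1.

*Step 5.* Draw $\xi\sim N(0,W)$. Output $(u,\xi)$ if it is admissible, and stop.

**Theorem 3.2.** *For every $x\in X_0$, the strategy outputs a pair with $e_{u,\xi}(x)\le\delta$ with probability at least*
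$$p=\tfrac14e^{-60/\tau}=\tfrac14(10k)^{-960/\delta^2}. \tag{3.7}$$

*Proof.* Call such an output a success. Consider an iteration starting at $u$, and put $y=x-u$. Projection onto the ball does not increase the distance to $x$. There are three cases.

(a) Suppose $|\langle a_i,y\rangle|>\delta$ for some $i$. With probability $1/(4k)$, Step 2 chooses this index and the correct sign. Then $\|x-u\|^2$ decreases by at least $\delta^2/2-\delta^2/4=\delta^2/4$.

In the other two cases all $|\langle a_i,y\rangle|\le\delta$, so (3.1) gives
$$q_i(u)+\langle A_iy,y\rangle\le2\delta,\qquad i=1,\dots,k. \tag{3.8}$$

(b) Suppose the left side of (3.6) exceeds $4\delta$. By (3.8) and (3.6),
$$\langle A_\omega^-y,y\rangle\ge-\langle A_\omega y,y\rangle\ge q_\omega(u)-2\delta>\tau\operatorname{tr}A_\omega^-+\delta.$$
Hence $A_\omega^-\ne0$. In Step 4 the Gaussian variable $\langle\xi,y\rangle$ has variance at least $\tau$, while $\mathbb E\|\xi\|^2=1$. With probability at least $0.15-0.05$ we have both $\langle\xi,y\rangle\ge\sqrt\tau$ and $\|\xi\|^2\le20$. Counting the choice in Step 1, with probability at least $1/20$ the quantity $\|x-u\|^2$ decreases by at least $\tau/10-\tau/20=\tau/20$.

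(c) Suppose the left side of (3.6) is at most $4\delta$. Taking $i=1$ gives $\operatorname{tr}W\le2$. In Step 5 each of the variables $\langle a_i,\xi\rangle$ and $\langle A_i\xi,y\rangle$ has variance at most $4\tau$. Its modulus therefore exceeds $\delta$ with probability at most $2e^{-\delta^2/(8\tau)}$.

The eigenvalues $\mu_l$ of $W^{1/2}A_iW^{1/2}$ satisfy $|\mu_l|\le\tau$ and $\sum\mu_l^2\le\tau\operatorname{tr}W\le2\tau$. We have $-\frac12\ln(1-2s)-s\le2s^2$ for $|s|\le1/4$. With $\theta=\delta/(8\tau)$, the exponential Markov inequality gives
$$\mathbb P\{\langle A_i\xi,\xi\rangle-\operatorname{tr}(A_iW)>\delta\}\le e^{-\theta\delta+4\theta^2\tau}=e^{-\delta^2/(16\tau)}.$$
All these events together have probability at most $5ke^{-\delta^2/(16\tau)}=1/2$. If none occurs, (3.2) holds and $e_{u,\xi}(x)\le\delta$. So the iteration ends in success with probability at least $1/4$.

In cases (a) and (b), a decrease of at least $\Delta$ occurs with probability at least $e^{-60\Delta/\tau}$, where $\Delta=\delta^2/4$ and $\Delta=\tau/20$ respectively. In both cases $\Delta\ge\tau/20$. Induction on $j$ now gives the following claim: if $j$ iterations remain and $\|x-u\|^2<j\tau/20$, then the probability of success is at least $\frac14\exp(-60\|x-u\|^2/\tau)$. The claim is vacuous for $j=0$, and the three cases supply the induction step. Take $u=0$ and $j=T$. ∎

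A net in $\mathbb R^n$ would turn Theorem 3.2 into a cover of $X_0$, but its size would depend on $n$. The next argument avoids this.

**Lemma 3.3.** *There is $M\le k^{C/\delta^2}$ with the following property. For $0<\beta\le1/2$, with probability at least $1-\beta$, the list produced by $M\lceil\log_2(1/\beta)\rceil$ independent runs contains, for every $x\in X_0$, a pair with $e_{u,\xi}(x)\le2\delta$.*

*Proof.* It suffices to show that $M$ runs succeed with probability at least $1/2$. For one run put
$$G=\sum_i\bigl(a_ia_i^{\mathsf T}+(A_i\xi)(A_i\xi)^{\mathsf T}\bigr),$$
with $G=0$ if there is no output. Then $\|G\|_F\le\operatorname{tr}G\le8k$. Let $\Sigma=\mathbb EG$ and $\eta=p\delta^2/20$.

The eigenvectors of $\Sigma$ with eigenvalues above $\eta$ span a space $E$ of dimension at most $8k/\eta$. Choose $Z\subset X_0$ whose projection onto $E$ is a $\sqrt{\eta/(8k)}$-net of the projection of $X_0$, with
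$$|Z|\le\bigl(1+2\sqrt{8k/\eta}\bigr)^{8k/\eta}.$$
Every $x\in X_0$ then has a point $z\in Z$ with $\langle\Sigma(x-z),x-z\rangle\le\eta+4\eta$.

Let $\hat\Sigma$ be the average of $G$ over $M=\lceil C(k/\eta)^3\rceil$ runs. The probability that $\|\hat\Sigma-\Sigma\|_F>\eta$ is at most $64k^2/(M\eta^2)$. By Theorem 3.2 and Chernoff's bound, the probability that some $z\in Z$ has fewer than $pM/2$ outputs with $e_{u,\xi}(z)\le\delta$ is at most $|Z|e^{-pM/8}$. For large $C$ each probability is at most $1/4$.

Suppose neither event occurs, and take $x$ and $z$ as above. Then $\langle\hat\Sigma(x-z),x-z\rangle\le9\eta$. Hence at most $9\eta M/\delta^2<pM/2$ runs have $\langle G(x-z),x-z\rangle>\delta^2$. Some other run has $e_{u,\xi}(z)\le\delta$, and for that run $e_{u,\xi}(x)\le2\delta$. ∎

## 4. Topology of the level sets

The pieces of the cover are level sets of normalized systems, and so are their intersections. We may therefore cover the intersections in turn and combine the contractions.

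**Theorem 4.1.** *Fix $d\ge0$. Given a normalized system and $0<\varepsilon\le1$, a randomized algorithm constructs, in $k^{C_d/\varepsilon^2}n^{O(1)}$ operations, a union $\Lambda$ of at most $k^{C_d/\varepsilon^2}$ linear subspaces of dimension at most $2^{d+2}$. With probability at least $1-\varepsilon/10$, there are a cell complex $K$ with at most $k^{C_d/\varepsilon^2}$ cells and a continuous map $\psi:K\to X_\varepsilon\cap\Lambda$ for which the following holds.*

*For every finite simplicial complex $L$ of dimension at most $d$ and every continuous $\varphi:L\to X_0$, there is a homotopy $\varphi_s:L\to X_\varepsilon$, $0\le s\le1$, such that*

*(i) $\varphi_0=\varphi$, and $\varphi_s(\theta)\in\mathbb R\varphi(\theta)+\Lambda$ for all $s$ and all $\theta\in L$;*

*(ii) $\varphi_1$ is the composition of a continuous map $L\to K$ with $\psi$.*

*Proof.* Put $\delta=\varepsilon/(6\cdot3^{d+1})$.

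(1) *Labels.* A $j$-label $\sigma$ will assign a pair $(u_J,\xi_J)$ to every nonempty $J\subset\{0,\dots,j\}$ and will carry a normalized system $\mathcal S_\sigma$. The only $(-1)$-label is empty and carries $\mathcal S$. Write $\partial_i$ for restriction to the subsets that omit $i$, with the remaining indices renumbered in order.

Suppose the $(j-1)$-labels have been constructed. An assignment of pairs to the nonempty proper subsets of $\{0,\dots,j\}$ is a *boundary* if all its $j+1$ restrictions are $(j-1)$-labels. For each boundary, let $\mathcal S'$ be the union of the systems of these restrictions, and apply Lemma 3.3 to $\mathcal S'$. Each pair $(u,\xi)$ in the resulting list, assigned to the full set, completes the boundary to a $j$-label $\sigma$. We put $\mathcal S_\sigma=\mathcal S'[u,\xi]$ and $\gamma_\sigma=\gamma_{u,\xi}$.

Do this for $j=0,\dots,d$. Every system has at most $C_dk$ functions. If there are $N_{j-1}$ labels at one stage, there are at most $N_{j-1}^{j+1}$ boundaries at the next. Give each call at that stage the failure probability $\varepsilon/(10(d+1)N_{j-1}^{j+1})$. By induction, the number of labels and the running time satisfy the stated bounds. All calls succeed with probability at least $1-\varepsilon/10$, and we assume that they do.

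Let $E_\sigma$ be the span of all vectors $u_J,\xi_J$ of $\sigma$. Its dimension is at most $2^{d+2}$. Let $\Lambda$ be the union of these spaces.

(2) *Combining the contractions.* For each $j$-label we define a continuous map $H_\sigma:\mathbb R^n\times[0,1]^{j+1}\to\mathbb R^n$ with four properties:

- (a) on the face $\lambda_i=0$ it coincides with $H_{\partial_i\sigma}$;
- (b) $H_\sigma(x,\lambda)\in\mathbb Rx+E_\sigma$;
- (c) if $\max_i\lambda_i=1$, then $H_\sigma(x,\lambda)$ does not depend on $x$;
- (d) if $x\in X_t(\mathcal S_\sigma)$, then $H_\sigma(x,\lambda)\in X_{t'}(\mathcal S)$, where $t'=3^{j+1}(t+6\delta)-6\delta$.

For the empty label put $H(x)=x$. For $j\ge0$ put
$$m=\min_i\lambda_i,\qquad\lambda'=\frac{\lambda-m(1,\dots,1)}{\max\{1-m,\,1/2\}}\in[0,1]^{j+1}.$$
Choose $i$ with $\lambda'_i=0$, delete this coordinate, and set
$$H_\sigma(x,\lambda)=H_{\partial_i\sigma}\bigl(\gamma_\sigma(x,\min\{2m,1\}),\ \lambda'\bigr). \tag{4.1}$$
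By (a) for smaller labels, the choice of $i$ does not matter, and $H_\sigma$ is continuous.

If $m=0$, then $\lambda'=\lambda$ and $\gamma_\sigma(x,0)=x$, which gives (a). Property (b) follows from (3.4). For (c), suppose $\max\lambda_i=1$. If $m\ge1/2$, the first argument in (4.1) is $u+\xi$. If $m<1/2$, then $\max\lambda'_i=1$ and the induction hypothesis applies. Finally, by Lemma 3.1 the arc in (4.1) lies in $X_{3t+12\delta}(\mathcal S_{\partial_i\sigma})$, and (d) follows by induction.

(3) *The complex.* Take a $j$-simplex for each $j$-label with $j\ge0$ and $X_0(\mathcal S_\sigma)\ne\emptyset$. The restrictions of such a label have the same property. Gluing the simplices along these restrictions gives $K$. In barycentric coordinates $\theta$, put
$$\psi(\theta)=H_\sigma\bigl(x,\ \theta/\max_i\theta_i\bigr).$$
By (a) and (c), this map is continuous and independent of $x$. Taking $x=0$ in (b) shows that its values lie in $\Lambda$. Taking $x\in X_0(\mathcal S_\sigma)$ in (d) shows that they lie in $X_\varepsilon$.

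(4) *The homotopy.* Subdivide $L$ until the image of each simplex has diameter at most $\delta/2$, and order the vertices. We give each simplex $F$ a label $\sigma(F)$, compatible with restriction to faces, such that
$$\varphi(F')\subset X_0(\mathcal S_{\sigma(F)})\quad\text{for every simplex }F'\supset F. \tag{4.2}$$

Suppose the proper faces of $F$ are labelled. Their labels form a boundary with a system $\mathcal S'$, and $\varphi(F')\subset X_0(\mathcal S')$ for every $F'\supset F$. Choose $\theta\in F$. The list for this boundary contains a pair with $e_{u,\xi}(\varphi(\theta))\le2\delta$. Any such pair may be used to complete the label. Since $e_{u,\xi}$ is $2$-Lipschitz, it is at most $3\delta$ on each $\varphi(F')$, and (4.2) holds.

For $\theta\in F$, written in barycentric coordinates, put
$$\varphi_s(\theta)=H_{\sigma(F)}\bigl(\varphi(\theta),\ s\theta/\max_i\theta_i\bigr).$$
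By (a), this is a homotopy on $L$ starting at $\varphi$. By (d) and (4.2), it stays in $X_\varepsilon$. Property (b) gives (i). The labelling defines a map $L\to K$, and (c) gives (ii). ∎

For $d=1$ the construction yields an explicit network of paths.

**Theorem 4.2.** *Given a normalized system and $0<\varepsilon\le1$, a randomized algorithm constructs, in $k^{C/\varepsilon^2}n^{O(1)}$ operations, a graph $\Gamma$ of size at most $k^{C/\varepsilon^2}$. Its vertices are points of $X_\varepsilon$, and each edge is a path in $X_\varepsilon$ made of two arcs (3.4). With probability at least $1-\varepsilon/10$:*

*(i) every $x\in X_0$ is joined by one arc in $X_\varepsilon$ to a vertex $w(x)$, which can be found within the same time bound;*

*(ii) if $x$ and $x'$ lie in one component of $X_0$, then $w(x)$ and $w(x')$ lie in one component of $\Gamma$.*

*Proof.* Use the labels of Theorem 4.1 with $d=1$, so that $\varepsilon=54\delta$. The vertices are the points $u+\xi\in X_{7\delta}$ of the $0$-labels. For a $1$-label, the point $u+\xi$ of its full pair lies in $X_{7\delta}$ for the systems of both its ends. Lemma 3.1 joins this point to both vertices inside $X_{33\delta}$, which gives an edge.

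Let $w(x)$ be the vertex of the first $0$-label with $e_{u,\xi}(x)\le2\delta$. Lemmas 3.3 and 3.1 give (i).

Components of the semialgebraic set $X_0$ are path connected. Label a subdivided path from $x$ to $x'$ as in part (4) of the preceding proof, using the labels of $w(x)$ and $w(x')$ at its ends. The labels form a walk in $\Gamma$, which proves (ii). ∎

For $s\le t$, let $b_j(s,t)$ be the rank of the map $H_j(X_s;\mathbb Q)\to H_j(X_t;\mathbb Q)$ induced by inclusion. In particular, $b_0(s,t)$ counts the components of $X_t$ that meet $X_s$.

**Theorem 4.3.** *Fix $j\ge0$, and let $0<\varepsilon\le1/3$. Every normalized system, in every dimension, satisfies*
$$b_j(0,\varepsilon)\le k^{C_j/\varepsilon^2}. \tag{4.3}$$
*Moreover, a randomized algorithm finds, in $k^{C_j/\varepsilon^2}n^{O(1)}$ operations, an integer $\hat b$ such that, with probability at least $0.9$,*
$$b_j(0,3\varepsilon)\le\hat b\le b_j(\varepsilon,2\varepsilon). \tag{4.4}$$

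*Proof.* We use two standard facts [7, Theorem 5.43 and Chapter 11]. A pair of compact semialgebraic sets can be triangulated. If the ambient dimension and the degrees are fixed, a triangulation can be computed in a number of operations polynomial in the length of the description.

(1) Apply Theorem 4.1 with $d=j$ to the $j$-skeleton of a triangulation of $X_0$. This skeleton carries all of $H_j(X_0)$. Therefore the image of $H_j(X_0)$ in $H_j(X_\varepsilon)$ is contained in the image of $H_j(K)$, which proves (4.3). It is also contained in the image of $H_j(Y)$, where $Y=X_\varepsilon\cap\Lambda$.

(2) Put $R^2=1+2\varepsilon$. The system $(q_i(Rx)-2\varepsilon)/R^2$ is normalized. Apply Theorem 4.1 to it with $d=j+1$ and accuracy $\varepsilon/R^2$. After rescaling, we obtain a union of subspaces $\Lambda'$ that serves for maps into $X_{2\varepsilon}$, with homotopies in $X_{3\varepsilon}$. Set
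$$Y'=X_{3\varepsilon}\cap(\Lambda+\Lambda'),\qquad\hat b=\operatorname{rank}\bigl(H_j(Y)\to H_j(Y')\bigr).$$
The map $H_j(Y)\to H_j(X_{3\varepsilon})$ factors through $H_j(Y')$. With part (1), this gives $b_j(0,3\varepsilon)\le\hat b$.

Triangulate the pair $(X_{2\varepsilon},Y)$, and let $(L,L_0)$ be its $(j+1)$-skeleton. Deform the inclusion of $L$ by Theorem 4.1. Since $\Lambda$ is closed under scalar multiplication, the homotopy keeps $L_0$ inside $Y'$. At its end, all of $L$ is mapped into $Y'$. Hence a class of $H_j(Y)$ that vanishes in $X_{2\varepsilon}$ also vanishes in $Y'$. Thus
$$\hat b\le\operatorname{rank}\bigl(H_j(Y)\to H_j(X_{2\varepsilon})\bigr)\le b_j(\varepsilon,2\varepsilon).$$

(3) The set $\Lambda+\Lambda'$ is a union of at most $k^{C_j/\varepsilon^2}$ subspaces of dimension at most $r=2^{j+4}$. A Gaussian linear map $\mathbb R^n\to\mathbb R^{2r}$ is almost surely injective on the sum of any two of them. It therefore embeds the compact pair $(Y',Y)$ in $\mathbb R^{2r}$.

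The image of each piece is described explicitly by linear equations and $k$ quadratic inequalities. The dimension $2r$ is fixed, so we can triangulate the image and compute $\hat b$ by linear algebra within the stated time. The total failure probability is at most $\varepsilon/5<0.1$. ∎

*Remark 4.4.* If the inclusions $X_0\subset X_\varepsilon\subset X_{2\varepsilon}\subset X_{3\varepsilon}$ induce isomorphisms in degree $j$, then (4.4) gives the exact $j$th Betti number of $X_0$.

## 5. Construction and size of resolving sets

We return to problem (P). All paths in the conclusions below are exactly feasible.

**Theorem 5.1.** *Let (Q) and (H$_\kappa$) hold, let $0<\varepsilon\le1$, and put $N=k^{C/(\kappa\varepsilon)^2}$.*

*(i) Every $\varepsilon$-separated set of feasible points has at most $N$ elements.*

*(ii) A randomized algorithm using $Nn^{O(1)}$ operations and at most $3N$ convex quadratically constrained problems returns, with probability at least $0.9$, a completely $\varepsilon$-resolving set of at most $N$ points.*

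*(iii) On the same event, for any $x,x'\in D$, a further $Nn^{O(1)}$ operations give $\hat\rho\in\mathbb R\cup\{+\infty\}$ with*
$$\rho(x,x')\le\hat\rho\le\rho(x,x')+\varepsilon.$$

*Proof.* We have $|f|\le3$ on $S$. Take the grid of levels $\zeta=-3+i\varepsilon/4$ in $[-3,4]$, which has at most $29/\varepsilon$ elements. At each level apply Theorem 4.2 to $\mathcal S^\zeta$ with accuracy $t=\kappa\varepsilon/64$, obtaining a graph $\Gamma_\zeta$. All calls succeed with probability at least $0.9$, and the graphs have at most $N$ vertices in total. By Lemma 2.2, $\pi$ maps every path in $X_t(\mathcal S^\zeta)$ to a path in $D_{\zeta+\varepsilon/4}$ and keeps feasible endpoints fixed.

(i) Assign to $x\in D$ the least grid level $\zeta\ge f(x)$ and the vertex $w(x)$ of $\Gamma_\zeta$. Two points with the same level and vertex are joined in $D_{\zeta+\varepsilon/4}\subset D_{f(x)+\varepsilon/2}$. So the assignment is injective on any $\varepsilon$-separated set.

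(ii) For every vertex $w$ of every graph, compute $w'=\pi(w)$ and a maximizer $\hat w$ of $\ell_{w'}$ over $S$. Put
$$w''=w'+\frac{\varepsilon}{40}(\hat w-w').$$
We have $\ell_{w'}(w')\ge0$ and, by (H$_\kappa$), $\ell_{w'}(\hat w)\ge\kappa$. Hence the segment $[w',w'']$ is feasible and $g(w'')>0$. Along it, $f$ increases by at most $\varepsilon/4$.

Let $v$ be the projection of $w''$ onto $\{g\le0\}$. Since $\inf g<0$, we have $g(v)=0$, and $w''-v$ is a positive multiple of $\nabla g(v)\ne0$. Therefore
$$\langle\nabla g(v),w''-v\rangle>0. \tag{5.1}$$
Let $\mathfrak R$ consist of these points $v$.

Now let $\zeta$ be any level and let $x\in D_{\zeta-\varepsilon}$. Take the vertex assigned to $x$ in (i), with its points $w''$ and $v$. Then $x$ is joined to $w''$ in $D_{f(x)+3\varepsilon/4}\subset D_\zeta$. The set
$$\{u\in S\mid f(u)\le\zeta,\ \langle\nabla g(v),u-v\rangle>0\}$$
is convex and lies in $D_\zeta$. By (5.1) it contains $w''$, and hence every solution of (2.3). These solutions thus lie in the component of $x$.

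(iii) Let $\zeta$ be the least grid level that is at least $\max\{f(x),f(x')\}$ and at which $w(x)$ and $w(x')$ are connected in $\Gamma_\zeta$. Put $\hat\rho=\zeta+\varepsilon/4$, or $\hat\rho=+\infty$ if there is no such level. Applying $\pi$ to the connecting path gives $\rho(x,x')\le\hat\rho$. If $\rho(x,x')$ is finite, the first grid level strictly above it qualifies, by Theorem 4.2(ii). So $\hat\rho\le\rho(x,x')+\varepsilon/2$. ∎

The dependence on $k$ and $\varepsilon$ cannot be improved, apart from the constant in the exponent, when $k\ge\varepsilon^{-3}$.

**Theorem 5.2.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $k\ge\varepsilon^{-3}$, some problem (P) satisfying (Q) and (H$_{1/100}$) has an $\varepsilon$-separated set of at least $k^{c/\varepsilon^2}$ global solutions. Every completely $\varepsilon$-resolving set for this problem has at least $k^{c/\varepsilon^2}$ points.*

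*Proof.* Let $c_1>0$ be a small constant, to be fixed in part (4), and put
$$m=\lfloor c_1/\varepsilon^2\rfloor,\qquad B=\Bigl\lfloor\frac{\ln k}{6\ln24}\Bigr\rfloor,\qquad r=mB,\qquad\mu=\frac1{2\sqrt{2m}}.$$
We take $\varepsilon_0$ small in terms of $c_1$. Then $r$ is of order $\varepsilon^{-2}\ln k$, and $\varepsilon/\mu\le2\sqrt{2c_1}$.

(1) We first find $V\subset\{-1,1\}^r$ with $|V|\le k-4$ such that
$$\max_{s\in V}\langle s,z\rangle\ge\mu\|z\|_1\qquad\text{for all }z\in\mathbb R^r. \tag{5.2}$$
Split the coordinates into $B$ blocks $J$ of size $m$, and let $s$ be a uniform sign vector. The Paley–Zygmund inequality and symmetry give $\langle s_J,z_J\rangle\ge\|z_J\|/\sqrt2$ with probability at least $1/24$. The blocks are independent, so $\langle s,z\rangle\ge2\mu\|z\|_1$ with probability at least $24^{-B}$.

The unit sphere of $\ell_1^r$ has a $\mu$-net of at most $(3/\mu)^r$ points. By the union bound, some set of $\lfloor24^Br\ln(3/\mu)\rfloor+1$ sign vectors gives a value of at least $2\mu$ at every point of the net. This set satisfies (5.2). Its size is $O(k^{5/6}\ln^2k)\le k-4$.

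(2) We use expander codes [15]. There are absolute constants $w$ and $\alpha>0$ such that, for every large even $l$, there are $l/2$ parity checks on $l$ bits with the following properties. Each check involves at most $w$ bits, each bit occurs in at most $w$ checks, and every word of weight $j\le\alpha l$ violates at least $j$ checks. The last property is the unique-neighbour expansion of a random biregular graph. There are at least $2^{l/2}$ codewords, and any two differ in more than $\alpha l$ bits.

Take the largest even $l$ with $l(1+w/2)\le r$. Give each check $w$ auxiliary bits, and require that the sum of its own bits equal twice the sum of its auxiliary bits. After adding unused bits, this is an integer system $P_0y=0$ for $y\in\{0,1\}^r$, with $\|P_0\|\le C$. Every codeword extends to a solution, and every violated check gives a nonzero coordinate of $P_0y$. Put
$$P=\frac{P_0}{2\|P_0\|},\qquad x(y)=\frac{(1,\dots,1)-2y}{4\sqrt r}.$$

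(3) In the variables $(x,t)\in\mathbb R^r\times\mathbb R$, write $z_a=x_a^2-1/(16r)$ and set
$$f=t,\qquad g=\|x\|^2-\tfrac1{16},\qquad h_1=\|x\|^2+t^2-1,$$
$$h_2=\|P(x-x(0))\|^2-t,\qquad h_s=\sum_{a:\,s_a=1}z_a-t\quad(s\in V).$$
Repeat a constraint if necessary to have $k$ functions. These functions are convex and normalized.

Suppose $(x,t)$ violates the constraints by at most $1/100$. Then $0.22\le\|x\|\le1.01$. At the point $(0.6x/\|x\|,\,0.5)$ all the functions $h$ are below $-0.1$, and the linearization of $g$ at $(x,t)$ equals $1.2\|x\|-\|x\|^2-1/16>0.1$. So (H$_{1/100}$) holds.

Since $h_s=(g+\langle s,z\rangle)/2-t$, inequality (5.2) shows that every feasible point satisfies
$$\mu\|z\|_1\le2t. \tag{5.3}$$
Choose one extension $y$ of each codeword. The points $(x(y),0)$ are feasible, so (Q) holds, and by (5.3) they are global solutions.

(4) We show that these solutions lie in different components of $D_\varepsilon$. Let $(x,t)\in D_\varepsilon$. We have $(|x_a|-1/(4\sqrt r))^2\le|z_a|$. By (5.3), rounding the signs of $x$ therefore gives $y\in\{0,1\}^r$ with
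$$\|x-x(y)\|\le\sqrt{2\varepsilon/\mu}. \tag{5.4}$$
Together with $h_2\le0$, this gives $\|P(x(y)-x(0))\|\le2\sqrt{\varepsilon/\mu}$. So $y$ violates at most $C(\varepsilon/\mu)r$ checks.

Suppose a path in $D_\varepsilon$ joins two of the chosen solutions. Measure distances in the first $l$ coordinates, where words differing in $j$ bits give points at distance $\sqrt{j/r}/2$. Some point of the path is at distance exactly $\sqrt{\alpha l/r}/4$ from the start. The ratio $l/r$ is bounded below by an absolute constant. Hence, if $c_1$ is small, (5.4) shows that the rounded word at this point differs from the initial codeword in between $\alpha l/16$ and $\alpha l$ bits. It then violates at least $\alpha l/16$ checks. For small $c_1$ this exceeds $C(\varepsilon/\mu)r$, a contradiction.

Thus there are $2^{l/2}\ge k^{c/\varepsilon^2}$ global solutions in distinct components of $D_\varepsilon$. Definition 2.1(iii) with $\zeta=\varepsilon$ requires a different point $v$ for each of them. ∎

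*Remark 5.3.* The running times are polynomial only for fixed $\varepsilon$, $\kappa$ and homological degree, and the constants in the exponents are large. The set in Theorem 5.1 satisfies the positivity requirement (4.4) of [16]. We do not claim the additional quantitative requirement (4.5) of that paper.

## 6. Conclusion

For $k$ normalized quadratic functions on the unit ball, we have shown that:

(i) the solution set of the system is covered by $k^{O(1/\varepsilon^2)}$ pieces, each contractible after a relaxation by $\varepsilon$;

(ii) its persistent Betti numbers of any fixed degree $j$ are at most $k^{O_j(1/\varepsilon^2)}$, independently of the dimension;

(iii) for fixed $\varepsilon$ and $j$, connectivity and these Betti numbers can be approximated in randomized polynomial time;

(iv) for a reverse convex problem satisfying (Q) and (H$_\kappa$), one resolving set of $k^{O(1/(\kappa\varepsilon)^2)}$ points reaches every basin of depth $\varepsilon$, and the same construction gives all pass heights within $\varepsilon$;

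(v) for $\kappa=1/100$, small $\varepsilon$ and $k\ge\varepsilon^{-3}$, this size is optimal up to the constant in the exponent.
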